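# Lexicographic Rate Control under Monotone Dependence among Pictures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang, Linzer, and Vitter characterized the lexicographically optimal bit allocation under MPEG buffer constraints when pictures are coded independently. We extend the characterization to predictive coding. The bit-production models need not be convex. They must be continuous, a coarser reference must make a predicted picture more expensive, and coarsening any one picture must lower the total number of bits.

For sequences of I and P pictures, we prove that the optimum is unique and give necessary and sufficient switching conditions, both at constant bit rate (with stuffing allowed) and at variable bit rate. For additive linear-spline models with $K$ pieces in all, the optimum of such a sequence is computed exactly in $O(K\log K)$ and $O(K^2)$ arithmetic operations, respectively. A more general form of the conditions covers allocations with B pictures, provided that each B picture uses fewer bits than the channel can deliver in its display interval. Without this proviso, it is NP-hard to decide whether a variable-bit-rate problem has any legal allocation.

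**Keywords:** bit allocation, rate control, dependent quantization, predictive coding, lexicographic minimax, MPEG

## 1 Introduction

A video coder owes most of its compression to prediction, and prediction couples the decisions of the rate controller. Bits spent on a reference picture improve that picture and also reduce the cost of the pictures predicted from it. A good reference can therefore be worth buying when the decoder buffer has no room to save more bits.

Hoang, Linzer, and Vitter [1] proposed choosing quantization scales lexicographically: make the worst picture as good as possible, then the second worst, and so on. Their main results (Theorems 4.1 and 5.1 of [1]) show that the optimum is unique and is identified by *switching conditions*, under which the quantization scale rises only at a full buffer and falls only at an empty one. These results assume that the size of a picture depends on its own quantization alone. As noted in [1], this holds for intraframe (I) pictures but not for predicted (P and B) pictures. We show by example that, with prediction, an allocation can meet those conditions without being optimal.

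In this paper, we replace independence by two monotonicity assumptions on continuous models. A picture costs more when its reference is coarser, and the whole sequence costs less when any one picture is coarser. The legal set is then in general neither convex nor closed under coarsening. Nevertheless, when every picture is an I picture or is predicted from its predecessor, the optimum is still unique and has a local description. The switching conditions now govern a *level*, which bounds the quantization scale from above. A picture is coded more finely than its level only when it is the reference of a P picture that finds the buffer full. The two theorems of [1] are the case in which all pictures are I pictures.

In Section 3, we set up the dependent framework. In Section 4, we derive the optimality conditions, which also apply with B pictures that stay below the channel rate. In Sections 5 and 6, we give exact constant-bit-rate (CBR) and variable-bit-rate (VBR) algorithms for I/P sequences with additive spline models. In Section 7, we give a polynomial algorithm for such models that finds the optimum whenever its B pictures stay below the channel rate, and we show that the VBR problem is NP-hard without that restriction.

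## 2 Previous Work

In [1], the switching conditions lead to $O(N^2)$ algorithms for $N$ independent pictures with hyperbolic or linear-spline models. Dependence is treated there as a modeling error to be corrected during encoding. A faster dynamic program appears in [2]. The independent problem belongs to the theory of lexicographically optimal bases [3] and of separable allocation with nested constraints, for which $O(N\log N)$ algorithms are given in [4, 5] in the quadratic case. These methods rely on separability, which prediction destroys.

In [6], dependent coding is studied with an exponential model and a single bit budget, and the minimax solution equalizes distortion. Minimax allocation among dependent quantizers is reviewed in [7], and a multipass algorithm aimed at constant quality is given in [8]. Convexity of predictive coders is studied in [9].

In [10], total distortion is minimized over discrete dependent quantizers by a pruned search. The pruning uses the principle that a better reference does not hurt, and our assumption (M2) is a version of it. In [11], a discrete dependent problem with picture skipping is shown to be NP-hard and is treated by Lagrangian relaxation. We know of no earlier necessary and sufficient conditions for lexicographic optimality that combine buffer constraints with non-convex dependent models.

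Several of our tools are borrowed. Certifying a max-min fair solution by tight constraints is the bottleneck idea of [12]; see [13] for a general treatment under convexity or free disposal. Systems in which each constraint opposes the increase of at most one variable have greatest solutions, a principle familiar from [14, 15]. The forward functions and backward clipping of Section 5 follow the dynamic programs of [16, 17] for separable total-variation problems. Sections 6 and 7 use Megiddo's parametric search [18].

## 3 Dependent Lexicographic Framework

### 3.1 Bit-Production Modeling

Pictures are numbered $1,\dots,N$ in coding order. Picture $i$ has a set $R_i\subseteq\{1,\dots,i-1\}$ of *references*. An *allocation* is a vector $q\in[0,Q_{\max}]^N$ of nominal quantization scales, where $0<Q_{\max}<\infty$. The range $[0,\infty]$ of [1] is covered by an increasing change of scale.

The number of bits $s_i(q)\ge 0$ of picture $i$ depends only on $q_i$ and on the $q_p$ with $p\in R_i$. We write $S(q)=\sum_i s_i(q)$ and assume the following throughout.

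- **(M1)** Each $s_i$ is continuous.
- **(M2)** Each $s_i$ is strictly increasing in $q_p$ for every $p\in R_i$.
- **(M3)** $S$ is strictly decreasing in every coordinate.

Assumption (M3) says that refining a picture never pays for itself through later savings. When all $R_i$ are empty, these are the assumptions of [1].

An example is the rate
$$s_i=\tfrac12\log\frac{\rho_i^2d_{i-1}+\sigma_i^2}{d_i}$$
for sequential coding of a Gauss–Markov source [19], with distortions $d_i=d_{\min}+q_i\le\sigma_i^2$ and $d_{\min}>0$. For $i<N$, the terms of $S$ that contain $d_i$ add up to $\frac12\log(\rho_{i+1}^2+\sigma_{i+1}^2/d_i)$, which is strictly decreasing.

In an *I/P sequence*, each picture is an I picture ($R_i=\emptyset$) or a P picture ($R_i=\{i-1\}$). In an *MPEG sequence*, each picture is an anchor or a B picture. An anchor refers at most to the preceding anchor, and a B picture refers at most to the two preceding anchors.

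For the algorithms we use *additive spline models*,
$$s_i(q)=a_i(q_i)+\sum_{p\in R_i}b_{ip}(q_p),$$
in which all functions are continuous and piecewise linear. We let $K\ge N$ be their total number of pieces. The analysis of Section 4 does not need this form.

### 3.2 Buffer Constraints

The decoder buffer has size $B_{\rm VBV}$ and initial fullness $B_1\le B_{\rm VBV}$. Up to $B_a(n)\ge0$ bits arrive while picture $n$ is displayed. At least $e_n$ bits must remain after picture $n$ is removed, where $e_n=0$ for $n<N$ and $e_N\ge0$ is prescribed. We assume
$$e_n+B_a(n)\le B_{\rm VBV}\qquad\text{for all } n. \tag{1}$$
The fullness just before picture $n$ is removed obeys
$$B_f(q,1)=B_1,\qquad B_f(q,n+1)=\min\{B_{\rm VBV},\;B_f(q,n)-s_n(q)+B_a(n)\}. \tag{2}$$
Let $o_n\ge0$ be the amount cut off by the minimum. Picture $n<N$ *overflows* if $o_n>0$.

**Definition 3.1** An allocation $q$ is *legal* if $B_f(q,n)-s_n(q)\ge e_n$ for all $n$ and $S(q)\le B_{\rm tgt}$.

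In a *VBR problem*, the budget $B_{\rm tgt}$ is finite and an overflow means that the channel idles. In a *CBR problem*, we put $B_{\rm tgt}=\infty$, since $e_N$ fixes the length of the stream. Overflows and any final surplus are then absorbed by stuffing bits. The optimum will stuff only after pictures with $q_n=0$.

Put $\bar B(1)=B_1$ and $\bar B(u)=B_{\rm VBV}$ for $u>1$. The buffer is *full before* $u$ if $B_f(q,u)=\bar B(u)$, and it is *empty after* $v$ if $B_f(q,v)-s_v(q)=e_v$.

A *window* is an interval $W=[u,v]$ of pictures. Its *load* and *capacity* are
$$S_W(q)=\sum_{n=u}^v s_n(q),\qquad C_W=\bar B(u)+\sum_{n=u}^{v-1}B_a(n)-e_v .$$
The window *holds* if $S_W(q)\le C_W$. It is *tight* if equality holds and *slack* if the inequality is strict.

**Lemma 3.1** *An allocation is legal if and only if all windows hold and $S(q)\le B_{\rm tgt}$. In a legal allocation, $[u,v]$ is tight if and only if the buffer is full before $u$, none of $u,\dots,v-1$ overflows, and the buffer is empty after $v$.*

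**Proof:** Summing (2) gives
$$C_W-S_W(q)=\big(\bar B(u)-B_f(q,u)\big)+\sum_{n=u}^{v-1}o_n+\big(B_f(q,v)-s_v(q)-e_v\big).$$
For a legal allocation, all three terms are non-negative. This shows that the windows hold and proves the second claim. Conversely, suppose that all windows hold. Given $v$, let $u\le v$ be the last picture before which the buffer is full. The first two terms vanish, so the third is non-negative. □

An *outside reference* of $[u,v]$ is a picture $p<u$ that is a reference of some picture in the window.

**Lemma 3.2** *The load $S_W$ is strictly decreasing in $q_j$ for $j\in W$, strictly increasing in $q_p$ for each outside reference $p$, and independent of all other coordinates.*

**Proof:** For $j\in W$, write $S_W=S-\sum_{i\notin W}s_i$ and apply (M2) and (M3). The other claims follow from (M2) and the definitions. □

**Definition 3.2** A window is *simple* if it has at most one outside reference. An allocation is *admissible* if all simple windows hold and $S(q)\le B_{\rm tgt}$. A legal allocation is *regular* if all of its tight windows are simple.

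**Lemma 3.3** *In an I/P sequence, every window is simple, so admissible, legal, and regular allocations coincide. In an MPEG sequence, a legal allocation is regular if $s_n(q)<B_a(n)$ for every B picture $n$.*

**Proof:** In an I/P sequence, the only possible outside reference of $[u,v]$ is $u-1$. In an MPEG sequence, a window starting at picture 1 has no outside reference, and a window starting at an anchor can refer outside only to the preceding anchor.

It remains to show that a tight window $[u,v]$ with $u>1$ has $s_u(q)\ge B_a(u)$, so that it cannot start at a B picture. For $u=v$ this follows from (1). For $u<v$ it follows because $[u+1,v]$ holds and has capacity $C_{[u,v]}-B_a(u)$. □

### 3.3 Lexicographic Optimality

We write $q'\prec q$ if, after both vectors are sorted in decreasing order, $q'$ is lexicographically smaller. A legal allocation $q$ is *optimal* if no legal $q'$ has $q'\prec q$. Except in Section 7.2, we assume that a legal allocation exists. An optimal one then exists, because the legal set is compact and sorting is continuous.

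**Lemma 3.4** *If $q$ and $q'$ agree on a proper subset $F$ of the pictures and $\max_{i\notin F}q'_i<\max_{i\notin F}q_i$, then $q'\prec q$.*

**Proof:** Let $t=\max_{i\notin F}q_i$. The two vectors have the same entries above $t$, and $q$ has more entries equal to $t$. □

## 4 Optimality Analysis

We begin with the intuition. An independent coder can prepare for a hard scene only by filling the buffer. A predictive coder can also improve the reference on which the scene depends. The bits for that improvement come from earlier pictures, which should be coarsened until they are no better than the hard scene or the buffer can hold no more savings.

For example, take a CBR problem with $B_{\rm VBV}=20$, $B_1=8$, $B_a=15$, $e_3=0$, $Q_{\max}=12$, and
$$s_1=12-q_1,\qquad s_2=12-q_2+\tfrac12q_1,\qquad s_3=27-q_3+\tfrac12q_2 .$$
The allocation $(4,4,9)$ produces $8,10,20$ bits. It is legal, and its one change of scale is a rise at a full buffer, as the conditions of [1] demand. However, $(8,2,8)$ produces $4,14,20$ bits, is also legal, and is better. Theorem 4.2 will show that it is optimal, with all three pictures at level 8.

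### 4.1 Level Assignments

In this subsection the sets $R_i$ are arbitrary.

**Definition 4.1** A *level assignment* for an admissible allocation $q$ consists of a base level $\lambda_0$ and levels $\lambda_1,\dots,\lambda_N$, all in $[0,Q_{\max}]$, such that $\lambda_i\ge\max\{q_i,\lambda_0\}$ for every picture $i$ and the following hold.

- **(L0)** If $\lambda_0>0$, then $S(q)=B_{\rm tgt}$.
- **(L1)** If $\lambda_i>\lambda_0$, then $i$ lies in a tight simple window whose pictures all have level at least $\lambda_i$, and whose outside reference $p$, if there is one, has $\lambda_p\ge\lambda_i$ or $q_p=0$.
- **(L2)** If $\lambda_i>q_i$, then $i$ is the outside reference of a tight simple window whose pictures all have level at least $\lambda_i$.

Condition (L2) prevents a picture from being coarsened, and its effect travels backward in time. Condition (L1) prevents a picture from being refined, and its effect travels forward. The next lemma uses them in this order.

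**Lemma 4.1** *Let $\lambda$ be a level assignment for $q$, and let $q'$ be admissible. Suppose that, for some $t\ge\lambda_0$, we have $q'_i=q_i$ whenever $\lambda_i>t$ and $q'_i\le t$ whenever $\lambda_i=t$. Then $q'_i=q_i$ whenever $\lambda_i=t$.*

**Proof:** We first show that $q'_i\le q_i$ for the pictures of level $t$, taken in decreasing order of $i$. This is clear if $q_i=t$. Otherwise, let $W$ be the window given by (L2). Its pictures are later than $i$ and have level at least $t$, so $q'\le q$ on $W$. If $q'_i>q_i$, Lemma 3.2 gives $S_W(q')>S_W(q)=C_W$, a contradiction.

Suppose that $t>\lambda_0$. We show that $q'_i=q_i$ for the pictures of level $t$, taken in increasing order of $i$. Let $W$ be the window given by (L1). We know that $q'\le q$ on $W$. An outside reference $p$ has $q'_p\ge q_p$, because $q_p=0$, or $\lambda_p>t$, or $p$ is an earlier picture of level $t$. Hence $q'_i<q_i$ would again give $S_W(q')>C_W$.

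Suppose that $t=\lambda_0$. Then $q'\le q$ everywhere. If $t=0$, both vectors vanish on the pictures of level $t$. If $t>0$, then $S(q')\le B_{\rm tgt}=S(q)$, and (M3) forces $q'=q$. □

**Lemma 4.2** *If an admissible allocation $q$ has a level assignment, then $q\prec q'$ for every other admissible $q'$.*

**Proof:** Suppose that $q'$ is admissible and $q\prec q'$ fails. Consider the distinct values $t$ among $\lambda_1,\dots,\lambda_N$ in decreasing order, and assume inductively that $q'=q$ on $F=\{i:\lambda_i>t\}$. Outside $F$ we have $q_i\le t$, so Lemma 3.4 gives $q'_i\le t$ there too. Lemma 4.1 extends the agreement to level $t$. Thus $q'=q$. □

For necessity, we construct the levels from the top down. A *partial assignment* for $q$ on a set $F$ gives each $i\in F$ a level $\lambda_i\in[q_i,Q_{\max}]$ with three properties:

- $\lambda_i\ge q_j$ for every $j\notin F$.
- The conclusion of (L1) holds for $i$ with a window inside $F$. Here "$\lambda_p\ge\lambda_i$" requires $p\in F$.
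- If $\lambda_i>q_i$, the conclusion of (L2) holds for $i$ with a window inside $F$.

**Lemma 4.3** *Let $q$ be admissible, with a partial assignment on $F$. At least one of the following is true.*

1. *The partial assignment extends to a level assignment.*
2. *It extends to a partial assignment on a strictly larger set.*
3. *There are admissible allocations $q'$ arbitrarily close to $q$ that agree with $q$ on $F$ and have $\max_{i\notin F}q'_i<\max_{i\notin F}q_i$.*

**Proof:** Let $t=\max_{i\notin F}q_i$, with $t=0$ if $F$ contains every picture. If $t=0$, we obtain (1) by setting $\lambda_0$ and all remaining levels to 0. Assume that $t>0$.

We define two sets. Scanning backward, place $i\notin F$ in $H$ if $q_i=t$, or if $i$ is the outside reference of a tight simple window contained in $F\cup H$. Scanning forward, place $i\in H$ in $J$ if it lies in a tight simple window $W\subseteq F\cup H$ whose outside reference $p$, if there is one, has $q_p=0$ or belongs to $F\cup J$. Both scans are well defined, since an outside reference precedes its window. A window that places one picture in $J$ places all of its pictures outside $F$ in $J$.

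**Case 1: $F\cup H$ contains every picture and $S(q)=B_{\rm tgt}$.** Set $\lambda_0$ and all remaining levels to $t$. The definition of $H$ gives (L2) for the new pictures, and (L1) does not apply to them. So (1) holds.

**Case 2: $J\ne\emptyset$.** Give level $t$ to the pictures of $J$. The window that placed $i$ in $J$ lies in $F\cup J$ and serves for (L1). If $q_i<t$, consider the window that placed $i$ in $H$. Its outside reference $i$ is in $J$, so this window also lies in $F\cup J$ and serves for (L2). So (2) holds.

**Case 3: neither of the above.** Let $D$ be the complement of $F\cup H$, so that $q_i<t$ on $D$. We change one coordinate at a time. By continuity, each change can be made so small that every constraint that is currently slack stays slack. It suffices to check that each change increases only the loads of slack constraints. Note also that any constraint whose load decreases becomes slack.

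First raise the pictures of $D$ in decreasing order of index, keeping their scales below $t$. Among the simple windows, raising $q_p$ increases the load only of those with outside reference $p$. If such a window was tight in $q$, it meets $D$, for otherwise $p$ would be in $H$. One of its pictures has therefore been raised already, and the window is now slack.

After this phase, every simple window that meets $D$ is slack. The budget is slack too, because either it was slack in $q$ or $D\ne\emptyset$.

Next lower the pictures $i\in H$ with $q_i>0$ in increasing order of index. Lowering $q_i$ increases only the total and the loads of windows containing $i$. Let $W$ be such a simple window. If $W$ was slack in $q$ or meets $D$, it is slack now. Otherwise $W$ was tight and lies in $F\cup H$. Since $J=\emptyset$, it has an outside reference $p\notin F$ with $q_p>0$. By the definition of $H$, we have $p\in H$. As $p<i$, this picture has been lowered already, and that made $W$ slack.

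In the end, every scale outside $F$ is below $t$, which proves (3). □

**Theorem 4.1** *Under (M1)–(M3), a regular allocation is optimal if and only if it has a level assignment. In that case it is the only optimal allocation.*

**Proof:** Legal allocations are admissible, so Lemma 4.2 gives sufficiency and uniqueness.

Now let $q$ be regular and optimal. Its non-simple windows are slack, so all admissible allocations near $q$ are legal. By Lemma 3.4, alternative (3) of Lemma 4.3 cannot occur. Starting from $F=\emptyset$, we can apply alternative (2) at most $N$ times before alternative (1) holds. □

By Lemma 3.3, the theorem applies to every legal allocation of an MPEG sequence whose B pictures stay below the channel rate.

### 4.2 Switching Conditions

For I/P sequences, level assignments can be recognized from the buffer trajectory. This gives our main result.

**Theorem 4.2** *Given a CBR or VBR problem for an I/P sequence satisfying (M1)–(M3), the optimal allocation is unique. A legal allocation $q$ is optimal if and only if there are $\lambda_0,\lambda_1,\dots,\lambda_N\in[0,Q_{\max}]$, with $\lambda_j\ge\max\{q_j,\lambda_0\}$ for every picture $j$, such that the following hold.*

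1. *If $\lambda_0>0$, then $S(q)=B_{\rm tgt}$. In particular, $\lambda_0=0$ for CBR.*
2. *If picture $j$ overflows, or if $j=N$ and the buffer is not empty after $N$, then $\lambda_j=\lambda_0$.*
3. *If $\lambda_j>\lambda_{j+1}$, where $1\le j<N$, then the buffer is empty after $j$.*
4. *If $\lambda_j<\lambda_{j+1}$, where $1\le j<N$, then the buffer is full before $j+1$, and either $j+1$ is an I picture or $q_j=0$.*
5. *If $q_j<\lambda_j$, then $j<N$, picture $j+1$ is a P picture, $\lambda_{j+1}\ge\lambda_j$, and the buffer is full before $j+1$. If in addition $\lambda_j=\lambda_0$, then a tight window starts at $j+1$.*

**Proof:** By Lemma 3.3 and Theorem 4.1, it is enough to show that these conditions are equivalent to (L0)–(L2). Condition 1 is (L0). We use Lemma 3.1 throughout.

Assume (L1) and (L2). By (1), a picture that empties the buffer cannot overflow. A picture described in condition 2 therefore lies in no tight window, and (L1) gives $\lambda_j=\lambda_0$. If $\lambda_j>\lambda_{j+1}$, the window given by (L1) for $j$ must end at $j$, which proves condition 3. If $\lambda_j<\lambda_{j+1}$, the window for $j+1$ must start at $j+1$, and it can have $j$ as its outside reference only if $q_j=0$. This proves condition 4. A window with outside reference $j$ starts at a P picture $j+1$, so (L2) gives condition 5.

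Conversely, assume conditions 2–5. For a picture $i$ with $\lambda_i>\lambda_0$, let $[u,v]$ be the maximal window around $i$ on which the level is at least $\lambda_i$. The buffer is full before $u$, by condition 4 or because $u=1$. No picture of the window overflows, by condition 2. The buffer is empty after $v$, by condition 2 or 3. So the window is tight. By condition 4, any outside reference has scale 0. This proves (L1).

If also $q_i<\lambda_i$, condition 5 shows that $i<v$ and that $[i+1,v]$ is a tight window with outside reference $i$. This proves (L2) for $\lambda_i>\lambda_0$. For $\lambda_i=\lambda_0$, the last clause of condition 5 supplies the window. □

To recover the theorems of [1], let every picture be an I picture. Condition 5 then says that $\lambda_j=q_j$. Conditions 3 and 4 become the switching conditions of [1], and condition 2 becomes its minimum-$Q$ conditions for VBR.

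In [1], the bit target must be met exactly and without stuffing. For independent pictures, our optimum does this whenever any legal allocation does. If $\lambda_0>0$, this is condition 1. If $\lambda_0=0$, the maximal runs of pictures with $q_j>0$ are tight windows, and all other pictures have their largest possible size. Hence no legal allocation spends more bits on the pictures than $q$ does.

## 5 CBR Allocation Algorithm

In this section and the next, we consider an I/P sequence with additive spline models $s_i=a_i(q_i)+b_i(q_{i-1})$. Here $b_i\equiv0$ for an I picture, and we regard $N+1$ as an I picture. By (M2) and (M3), both $a_i+b_{i+1}$ and $a_i$ are strictly decreasing.

### 5.1 DP Algorithm

The past affects picture $i$ through the buffer and through the reference. With additive models, the two combine into one number, the *state*
$$z_i=B_f(q,i)-b_i(q_{i-1}).$$
Coding picture $i$ with scale $x$ in state $z$ leads to the state
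$$\psi_i(z,x)=\min\{B_{\rm VBV},\,z-a_i(x)+B_a(i)\}-b_{i+1}(x).$$

Let $h_i(z)$ be the least $x\in[0,Q_{\max}]$ with $z-a_i(x)+B_a(i)\ge B_{\rm VBV}$, or $Q_{\max}$ if there is none. Thus $h_i(z)$ is the finest scale that refills the buffer. The function $h_i$ is continuous, non-increasing, and piecewise linear. At level $t$, we code the picture with scale $\min\{t,h_i(z)\}$, and we denote the resulting state by $\varphi_i(z,t)$.

**Lemma 5.1** *We have $\varphi_i(z,t)=\max_{0\le x\le t}\psi_i(z,x)$. In particular, $\varphi_i$ is continuous and non-decreasing in both arguments.*

**Proof:** For $x<h_i(z)$, the function $\psi_i(z,x)=z+B_a(i)-a_i(x)-b_{i+1}(x)$ increases with $x$. For $x>h_i(z)$, it equals $B_{\rm VBV}-b_{i+1}(x)$, which does not increase. This proves the formula. The rest follows because $\psi_i$ is continuous, and non-decreasing in $z$. □

The algorithm computes a function $Z_i(t)$, which gives the state before picture $i$ if that picture has level $t$.

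1. Set $Z_1\equiv B_1$. For $i=1,\dots,N$, put $G_i(t)=Z_i(t)-a_i(t)$ and compute:
   - $\alpha_i$, the least $t$ with $G_i(t)\ge e_i$;
   - $\gamma_i$, the least $t$ with $G_i(t)+B_a(i)\ge B_{\rm VBV}$;
   - $\beta_i$, which is $\gamma_i$ if $i+1$ is an I picture, and otherwise is the least $t$ with $Z_i(t)-a_i(0)+B_a(i)\ge B_{\rm VBV}$.

   Here $t$ ranges over $[0,Q_{\max}]$, and $\gamma_i$ and $\beta_i$ default to $Q_{\max}$ if no $t$ qualifies. With $c_i(t)=\min\{\max\{t,\alpha_i\},\beta_i\}$, set
   $$Z_{i+1}(t)=\varphi_i\big(Z_i(c_i(t)),\,c_i(t)\big).$$
2. Set $\lambda_N=\alpha_N$, and $\lambda_i=c_i(\lambda_{i+1})$ for $i=N-1,\dots,1$.
3. Set $z_1=B_1$. For $i=1,\dots,N$, set $q_i=\min\{\lambda_i,h_i(z_i)\}$ and $z_{i+1}=\varphi_i(z_i,\lambda_i)$.

### 5.2 Correctness of DP Algorithm

**Lemma 5.2** *The algorithm is well defined. Its output is legal and satisfies the conditions of Theorem 4.2 with $\lambda_0=0$.*

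**Proof:** By Lemma 5.1 and induction, each $Z_i$ is continuous and non-decreasing, so $G_i$ is continuous and strictly increasing. Whenever $\alpha_i$ exists, we have $\alpha_i\le\gamma_i\le\beta_i$, by (1) and because $a_i(t)\le a_i(0)$. The definition of $\beta_i$ also gives the following fact.

(∗) If $\beta_i<Q_{\max}$, then coding picture $i$ at level $\beta_i$ in state $Z_i(\beta_i)$ refills the buffer, and it uses scale 0 if $i+1$ is a P picture.

To see that $\alpha_i$ exists, fix a legal allocation $q'$ with states $z'_i$. We claim that $Z_i(Q_{\max})\ge z'_i$. The claim gives $G_i(Q_{\max})\ge z'_i-a_i(q'_i)\ge e_i$, as needed. It is true for $i=1$; assume it for $i$. If $\beta_i=Q_{\max}$, it follows for $i+1$ from Lemma 5.1. Otherwise (∗) gives $Z_{i+1}(Q_{\max})=B_{\rm VBV}-b_{i+1}(0)$, which is the largest possible state.

By induction, the states in Step 3 satisfy $z_i=Z_i(\lambda_i)$. Also $\alpha_i\le\lambda_i\le\beta_i$.

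*Legality.* If $q_i=\lambda_i$, then $z_i-a_i(q_i)=G_i(\lambda_i)\ge e_i$. If $q_i<\lambda_i$, then $q_i=h_i(z_i)<Q_{\max}$, so $z_i-a_i(q_i)\ge B_{\rm VBV}-B_a(i)\ge e_i$.

*Condition 5.* If $q_i<\lambda_i$, the buffer is refilled, as just shown, and $G_i(\lambda_i)+B_a(i)>B_{\rm VBV}$. Since $\lambda_i>0$, continuity gives $\lambda_i>\gamma_i\ge\alpha_i$. Step 2 then shows that $i<N$ and $\lambda_{i+1}\ge\lambda_i$. Moreover $\beta_i>\gamma_i$, so $i+1$ is a P picture.

*Condition 3, and condition 2 for $j=N$.* Suppose that $\lambda_i>\lambda_{i+1}$, or that $i=N$ and $\lambda_N>0$. Then $\lambda_i=\alpha_i>0$, so $G_i(\lambda_i)=e_i$. The preceding paragraph shows that $q_i=\lambda_i$. Hence the buffer is empty after $i$.

*Condition 4.* If $\lambda_i<\lambda_{i+1}$, then $\lambda_i=\beta_i<Q_{\max}$, and (∗) applies.

*Condition 2 for an overflow.* Suppose that $z_i-a_i(q_i)+B_a(i)>B_{\rm VBV}$. Since $q_i\le h_i(z_i)$, the minimality of $h_i(z_i)$ forces $q_i=0$. So $Z_i(\lambda_i)-a_i(0)+B_a(i)>B_{\rm VBV}$. If $\lambda_i$ were positive, this inequality would persist at a slightly smaller level, giving $\beta_i<\lambda_i$. Therefore $\lambda_i=0$. □

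### 5.3 Time and Space Complexity

Let $k_i$ be the number of pieces of $a_i$ and $b_{i+1}$ together. The function $Z_{i+1}$ is constant on each side of $[\alpha_i,\beta_i]$, and
$$Z_{i+1}(t)=\begin{cases}Z_i(t)+B_a(i)-a_i(t)-b_{i+1}(t),&\alpha_i<t<\gamma_i,\\ B_{\rm VBV}-b_{i+1}\big(h_i(Z_i(t))\big),&\gamma_i<t<\beta_i.\end{cases}$$
Since $h_i$ is monotone, $b_{i+1}\circ h_i$ has $O(k_i)$ pieces. Since $Z_i$ is monotone, each piece corresponds to one interval of $t$. Thus $[0,Q_{\max}]$ splits into $O(k_i)$ intervals, on each of which the graph of $Z_{i+1}$ is the image of the graph of $Z_i$ under a map
$$(t,z)\mapsto(t,\ \mu z+\nu t+\kappa).$$

Such maps are closed under composition. We store the vertices of the graph in a balanced search tree ordered by $t$. Each node holds a pending map for its subtree, which is passed to the children when the node is visited. Inserting a vertex, searching by $t$ or by $Z_i(t)$, and applying a map to an interval each take $O(\log K)$ operations.

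For picture $i$, we first insert vertices at the knots of $a_i$ and $b_{i+1}$, so that $G_i$ is linear between consecutive vertices. We then find $\alpha_i,\gamma_i,\beta_i$ and the other interval endpoints by searching on monotone functions, insert these endpoints, and apply the maps. This takes $O(k_i\log K)$ operations and adds $O(k_i)$ vertices. Steps 2 and 3 need only the stored $\alpha_i$ and $\beta_i$, and they take $O(K)$ operations. Together with Lemma 5.2, this proves the following.

**Theorem 5.1** *For an I/P sequence with additive spline models satisfying (M1)–(M3), the optimal CBR allocation and a level assignment can be computed in $O(K\log K)$ arithmetic operations and comparisons, storing $O(K)$ numbers.*

## 6 VBR Allocation Algorithm

### 6.1 Analysis

Under a budget, a reference should be refined only as much as the later pictures require. These requirements are naturally computed backward. We describe the computation for arbitrary reference sets, since it is used again in Section 7.

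Suppose that the scales on a set $F$ are prescribed and that each other picture $p$ has an upper bound $\tau_p\in[0,Q_{\max}]$. An allocation *conforms* if it obeys these data. The *backward pass* treats $p=N,\dots,1$ in turn. For $p\in F$, it lets $\hat q_p$ be the prescribed value. For $p\notin F$, it lets $\hat q_p$ be the largest value in $[0,\tau_p]$ for which all simple windows with outside reference $p$ hold, and it fails if there is none. The loads of these windows involve only $p$ and later pictures.

**Lemma 6.1** *If all simple windows hold for some conforming allocation $q'$, then the pass does not fail, $\hat q\ge q'$, all simple windows hold for $\hat q$, and $S(\hat q)\le S(q')$. Each $p\notin F$ with $\hat q_p<\tau_p$ is the outside reference of a tight simple window.*

**Proof:** Assume that $\hat q_j\ge q'_j$ for all $j>p$, and let $p\notin F$. By Lemma 3.2, the value $q'_p$ is among those allowed at step $p$, so $\hat q_p\ge q'_p$.

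Simple windows whose outside reference is not in $F$ hold by construction. Every other simple window has $S_W(\hat q)\le S_W(q')$ by Lemma 3.2, and (M3) gives the same for the total. The last claim follows from the maximality of $\hat q_p$ and continuity. □

We also use parametric search [18], in the following form.

**Lemma 6.2** *Suppose that a test on $t\in[0,Q_{\max}]$ succeeds exactly on a non-empty interval $[t^*,Q_{\max}]$ and takes at most $M$ operations. Suppose that quantities depending on $t$ undergo only additions, comparisons, and multiplications by constants. Then $t^*$ can be computed in $O(M^2)$ operations.*

**Proof:** If the test succeeds at 0, we are done. Otherwise maintain $l<h$ with failure at $l$ and success at $h$, and run the test symbolically for $t\in(l,h)$. Each comparison is between affine functions of $t$. If they cross inside $(l,h)$, run the test at the crossing point and shrink the interval. At the end, the outcome is constant on $(l,h)$. It must be failure, since $t^*>l$. Hence $t^*=h$. □

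### 6.2 VBR Algorithm

1. Ignoring the budget, run the CBR algorithm to obtain an allocation $q^c$ with levels $\lambda^c$.
2. Let $\hat q(t)$ be the result of the backward pass with $F=\emptyset$ and $\tau_i=\max\{\lambda_i^c,t\}$. Find the least $t^*$ with $S(\hat q(t^*))\le B_{\rm tgt}$, and output $\hat q(t^*)$.

### 6.3 Correctness and Complexity

**Theorem 6.1** *For an I/P sequence with additive spline models satisfying (M1)–(M3), the VBR algorithm computes the optimal allocation in $O(K^2)$ arithmetic operations and comparisons.*

**Proof:** The allocation $q^c$ conforms for every $t$. By Lemma 6.1, $\hat q(t)$ always exists and is non-decreasing in $t$, and $\hat q(Q_{\max})$ meets the budget because some legal allocation does. The map $t\mapsto\hat q(t)$ is continuous by backward induction, since each load is continuous and strictly increasing in its outside reference. So $t^*$ exists, and $S(\hat q(t^*))=B_{\rm tgt}$ if $t^*>0$.

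We claim that $\lambda_0=t^*$ and $\lambda_i=\max\{\lambda^c_i,t^*\}$ form a level assignment for $\hat q=\hat q(t^*)$. Condition (L0) was just shown.

Apply Lemma 4.1 to $q^c$ in the problem without a budget, taking the levels above $t^*$ in decreasing order. This shows that $\hat q_i=q^c_i$ whenever $\lambda_i^c>t^*$. The windows that serve these pictures in (L1) and (L2) consist of such pictures. An outside reference $p$ of one of these windows is either such a picture or has $q^c_p=0$. In the latter case $\hat q_p=0$, since otherwise the window would not hold. These windows therefore serve for $\hat q$ as well.

For the pictures of level $t^*$, condition (L1) does not apply, and Lemma 6.1 gives (L2). By Theorem 4.1, $\hat q$ is optimal.

To implement the pass, compute
$$Y_N=a_N(\hat q_N)+e_N,\qquad Y_p=a_p(\hat q_p)+\max\{0,\;Y_{p+1}+b_{p+1}(\hat q_p)-B_a(p)\}.$$
By induction, the windows starting at $p+1$ all hold exactly when $Y_{p+1}+b_{p+1}(\hat q_p)\le B_{\rm VBV}$. Thus $\hat q_p$ is found by at most one spline inversion, and a pass takes $O(K)$ operations of the kinds allowed in Lemma 6.2. That lemma gives the bound. □

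## 7 Extensions to B Pictures

### 7.1 General Allocation Algorithm

For arbitrary reference sets, the proof of Lemma 4.3 yields an algorithm. Start with $F=\emptyset$.

1. Using the backward pass as a test, find the least $t\ge0$ for which some admissible allocation keeps the current values on $F$ and is at most $t$ elsewhere. Let $q$ be the result of the pass at this $t$.
2. Apply the construction of Lemma 4.3. If it yields a level assignment, output $q$. Otherwise add $J$ to $F$ and return to Step 1.

**Theorem 7.1** *For rational additive spline models satisfying (M1)–(M3), this algorithm runs in polynomial time. If its output is legal, then it is the unique optimal allocation. The output is legal whenever the problem has a regular optimal allocation. In particular, this is so for an MPEG sequence that has an optimal allocation with $s_n(q)<B_a(n)$ for every B picture $n$.*

**Proof:** The least $t$ in Step 1 exists by compactness, and Lemma 6.1 justifies the test.

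A partial assignment remains valid when Step 1 replaces $q$. Indeed, the values on $F$ are unchanged, and the maximum outside $F$ does not increase. An outside reference of scale 0 of a tight simple window inside $F$ must keep scale 0, or that window would not hold.

The minimality of $t$ excludes alternative (3) of Lemma 4.3. After at most $N+1$ rounds, the algorithm therefore outputs an admissible allocation $q^\circ$ with a level assignment. By Lemma 4.2, $q^\circ$ is better than every other admissible allocation, and no other admissible allocation has a level assignment. The claims about optimality now follow from Theorem 4.1 and Lemma 3.3.

There are $O(N^2)$ windows, so each pass takes polynomially many operations. By Lemma 6.2, so does each round.

It remains to bound the size of the numbers. The values on $F$ are coordinates of $q^\circ$. Restrict each coordinate to an interval between consecutive knots that contains $q_i^\circ$, and impose the sorted order of $q^\circ$. The admissible allocations so restricted form a polytope, on which $q^\circ$ minimizes the coordinates one after another. Hence $q^\circ$ is a vertex and has polynomial bit length. Within a pass, the affine functions of $t$ solve a triangular linear system built from the input and these values. Their coefficients and crossing points also have polynomial bit length. □

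### 7.2 Hardness with Large B Pictures

A tight window that starts at a B picture can be relieved by refining either of two anchors. With non-convex models, these choices can encode a hard problem.

**Theorem 7.2** *It is NP-hard to decide whether a VBR problem for an MPEG sequence has a legal allocation. This holds even for additive spline models that satisfy (M1)–(M3) and have at most two pieces per function.*

**Proof:** We reduce from Subset Sum, which is NP-complete [20]: given positive integers $w_1,\dots,w_n$ and a positive integer $T\le\sigma=\sum_k w_k$, decide whether some of the $w_k$ add up to $T$.

Let $U=10\sigma$, $\delta=1/(16n)$, and $\varepsilon=\delta/\sigma$. Take $N=3n+1$, $Q_{\max}=1$, $B_1=B_{\rm VBV}=6U$, $B_a=4U$, and $e_N=0$. Picture $3k$ is a B picture with references $3k-2$ and $3k-1$. All other pictures are I pictures. Write
$$x_k=\sigma(1-q_{3k-2}),\qquad y_k=1-q_{3k-1},\qquad \eta_k=1-q_{3k},\qquad m_k=\min\{y_k,1-y_k\}.$$
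Put $T_n=T$ and $T_k=0$ for $k<n$. The models are $s_1=6U+x_1$ and, for $1\le k\le n$,
$$\begin{aligned}
s_{3k-1}&=U+2w_ky_k+\tfrac12w_km_k,\\
s_{3k}&=5U-\delta+\eta_k-(1-\varepsilon)x_k-w_ky_k,\\
s_{3k+1}&=5U+T_k+x_{k+1}.
\end{aligned}$$
With $S_0=S(1,\dots,1)$, the total is
$$S=S_0+x_{n+1}+\sum_{k=1}^n\big(\varepsilon x_k+w_ky_k+\tfrac12w_km_k+\eta_k\big).$$
This is strictly increasing in every $x_k$, $y_k$, and $\eta_k$, so (M3) holds. Assumptions (M1) and (M2) are clear. Set $B_{\rm tgt}=S_0+T+1/16$.

The first picture fits in the buffer exactly when $x_1=0$. If the pictures up to $3k-2$ fit, the fullness before picture $3k-1$ is at least $4U$. Since $s_{3k-1}<2U$, that picture fits and the buffer is full before $3k$. Since $4U<s_{3k}<6U$, picture $3k$ fits and the fullness before $3k+1$ is $10U-s_{3k}$. An allocation is therefore legal exactly when $x_1=0$, the budget holds, and
$$x_{k+1}+T_k+\eta_k\le\delta+(1-\varepsilon)x_k+w_ky_k\qquad(1\le k\le n). \tag{3}$$

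Suppose that $\sum_k w_ky_k=T$ with $y\in\{0,1\}^n$. Take $\eta=0$, $x_{n+1}=0$, and $x_k=\sum_{j<k}w_jy_j$ for $k\le n$. Since $\varepsilon x_k\le\delta$, both (3) and the budget hold.

Conversely, consider a legal allocation. Summing (3) gives $\sum_k w_ky_k\ge T-1/16$, while the budget gives
$$\sum_k w_ky_k+\tfrac12\sum_k w_km_k\le T+1/16 .$$
Hence $\big|\sum_k w_ky_k-T\big|\le1/16$ and $\sum_k w_km_k\le1/4$. Rounding each $y_k$ to a nearest integer produces a subset sum within $5/16$ of $T$, which must equal $T$. □

### 7.3 Discussion

Unless $\mathrm P=\mathrm{NP}$, Theorem 7.2 rules out a polynomial algorithm that finds the optimum of every VBR problem with B pictures under our assumptions. The reduction uses the total budget, and we leave open the complexity of the CBR problem with unrestricted B pictures.

Our results concern exact continuous models. They do not cover discrete quantizers, or scenes so static that (M3) fails. Finally, Theorem 4.2 shows that the lexicographic criterion will coarsen earlier pictures for an arbitrarily small gain in a later hard scene. A designer who does not want this trade can leave weak dependencies out of the sets $R_i$.
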